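# A Short Proof that Causal Constraints Represent the Equilibria of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Blom and Mooij showed that the equilibria of a system of differential equations with unique solutions can be represented, under all perfect interventions, by a generalized structural causal model. We give a simpler proof of this theorem. Our model commutes with interventions as an identity of models, with never-active constraints discarded as usual. Only the null intervention then needs to be checked, and there the claim can be read off. The proof needs no information on how trajectories, their convergence or their limits depend on the intervention value. It uses uncountably many constraints, which the definition permits. For continuous dynamics in $n$ variables with unique solutions from every initial value, we adapt it to use at most $2^n$ constraints.

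## 1 INTRODUCTION

Many processes in the sciences are modeled by differential equations but measured only after they have come to rest. The state in which they settle may depend both on their initial conditions and on which variables an experimenter holds fixed. Can a static causal model record all of this behavior?

For stable systems whose equilibrium does not depend on the initial conditions, structural causal models were derived in [4]. To treat the general case, Blom and Mooij [1] introduced *generalized structural causal models* (GSCMs). Their main result [1, Theorem 2] assigns to each dynamical system a GSCM that reproduces the equilibrium after an intervention if there is one, and has no solution otherwise. It also states that this assignment commutes with interventions. The simplest proof that we know of is in the revised version by Blom, Bongers and Mooij [2], where GSCMs are called causal constraints models.

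Both proofs pack all interventions on a given target into one measurable constraint. This requires trajectories, convergence sets and limits to be measurable in the intervention value. Both leave the commutation to the reader as a consequence of the construction.

In this work we prove the commutation first, by choosing activation sets that account for the variables already held fixed. This reduces the theorem to the null intervention. We also give each intervention its own constraint, so that measurability in the intervention value never comes up.

The second idea has a precedent. Peters and Halpern [3, Theorem 5.1] show that causal constraints can express arbitrary tables of interventional outcomes. As we recall their proof, it uses one constraint per intervention, vacuous away from the intervention value, and we claim no credit for that device. Their semantics is deterministic and their equivalence compares outcomes, and we do not use their theorem. What we add is the exact commutation, the resulting reduction, and the observation that the device removes the analysis from the proofs in [1, 2].

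### 1.1 PRELIMINARIES

Let $V=\{1,\dots,n\}$. Endogenous variables take values $x\in\mathbb R^n$. Exogenous variables take values $e=(\theta,x^0)\in\mathcal E=\mathbb R^m\times\mathbb R^n$, consisting of parameters and initial values, and have distribution $\mathbb P_{\mathcal E}$. The space $\mathbb R^\emptyset$ is a single point. The definitions below are those of [1].

#### 1.1.1 Generalized Structural Causal Models

**Definition 1.** A *GSCM* is a triple $\mathcal M=(\mathbb R^n,G,\mathbb P_{\mathcal E})$, where $G$ is a set, of any size, of *causal constraints* $(g,A)$. Here $g:\mathbb R^n\times\mathcal E\to\mathbb R$ is measurable, and the *activation set* $A$ is a collection of subsets of $V$. A *solution* is a pair of random variables $(X,E)$ with $E\sim\mathbb P_{\mathcal E}$ such that, almost surely, $g(X,E)=0$ for all $(g,A)\in G$ with $\emptyset\in A$.

**Definition 2.** For $I\subseteq V$ and $\xi\in\mathbb R^I$, the *intervened model* $\mathcal M_{\mathrm{do}(I,\xi)}$ is obtained by replacing every activation set $A$ by

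$$A_{\mathrm{do}(I)}=\{J\subseteq V: I\cup J\in A\},\tag{1}$$

and then adding the constraints $(x_i-\xi_i,\{J:i\notin J\})$ for $i\in I$. Constraints with an empty activation set are discarded.¹

In [1], the set (1) is written as $\{B\setminus L: B\in A,\ L\subseteq I\subseteq B\}$. The two forms agree, because $I\cup J=B$ holds exactly when $I\subseteq B$ and $J=B\setminus L$ for some $L\subseteq I$.

> ¹ This follows [1, Example 3] and [2, Definition 9]. A reader who prefers to keep such constraints can add all pairs $(g,\emptyset)$ to each model below. All statements then remain true.

#### 1.1.2 Dynamical Systems

Since the theorem also assigns models to intervened systems, we use one notation for both kinds. A *dynamical system* $\mathcal D$ is specified by $\mathbb P_{\mathcal E}$ and equations

$$\begin{aligned}
\dot X_i(t)&=f_i(X(t),e), & X_i(0)&=x_i^0 && (i\notin F),\\
\dot X_i(t)&=0, & X_i(0)&=c_i && (i\in F).
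\end{aligned}$$

Here $F\subseteq V$ is the set of *fixed* variables and $c\in\mathbb R^F$ is a constant. Before any intervention, $F=\emptyset$. The system $\mathcal D_{\mathrm{do}(I,\xi)}$ is obtained by overwriting the equations for each $i\in I$ with $\dot X_i=0$, $X_i(0)=\xi_i$. Its fixed set is $F\cup I$, and by definition

$$\mathcal D_{\mathrm{do}(F,c)}=\mathcal D,\qquad
\big(\mathcal D_{\mathrm{do}(I,\xi)}\big)_{\mathrm{do}(K,\zeta)}=\mathcal D_{\mathrm{do}(K,\zeta)}\quad\text{if } I\subseteq K.\tag{2}$$

As is implicit in [1] and explicit in [2], we assume that under each intervention there is a unique trajectory $X(t,e)$, $t\ge0$, for almost every $e$. A system *converges* if there is a random variable $X^*:\mathcal E\to\mathbb R^n$ such that $X(t,e)\to X^*(e)$ as $t\to\infty$ for $\mathbb P_{\mathcal E}$-almost every $e$. For each convergent system we fix one version of $X^*$.

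## 2 EQUILIBRIUM CAUSAL MODELS

In this section we construct the model and prove the theorem. We then illustrate the construction and compare it with the earlier ones.

### 2.1 GSCM REPRESENTATION

Define the *equilibrium graph* of a system by

$$\Gamma(\mathcal D)=\begin{cases}\{(x,e):x=X^*(e)\}&\text{if $\mathcal D$ converges to $X^*$,}\\ \emptyset&\text{if $\mathcal D$ does not converge.}\end{cases}$$

This set is measurable, since it is either empty or the zero set of $x-X^*(e)$.

**Definition 3.** Let $h_{K,\zeta}$ be the indicator function of the measurable set

$$\{(x,e):x_K=\zeta\}\setminus\Gamma\big(\mathcal D_{\mathrm{do}(K,\zeta)}\big).$$

The GSCM $\mathcal M(\mathcal D)=(\mathbb R^n,G,\mathbb P_{\mathcal E})$ has the causal constraints

$$\big(x_i-c_i,\ \{J:i\notin J\}\big),\qquad i\in F,\tag{3}$$

$$\big(h_{K,\zeta},\ \{J:F\cup J=K\}\big),\qquad F\subseteq K\subseteq V,\quad \zeta\in\mathbb R^K.\tag{4}$$

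The equation $h_{K,\zeta}=0$ says that if $x_K=\zeta$, then $x$ is the equilibrium under $\mathrm{do}(K,\zeta)$. It is active when the variables held fixed, old and new together, are those in $K$.

The following is [1, Theorem 2]. Because it identifies the solutions almost surely, and not only in distribution, it also gives [2, Theorem 2].

**Theorem 1.** *Let $\mathcal D$ be a dynamical system as in Section 1.1.2. For all $I\subseteq V$ and $\xi\in\mathbb R^I$:*

1. *If $\mathcal D_{\mathrm{do}(I,\xi)}$ converges to $X^*$, then $\mathcal M(\mathcal D)_{\mathrm{do}(I,\xi)}$ has a solution. Its solutions are exactly the pairs $(X,E)$ with $E\sim\mathbb P_{\mathcal E}$ and $X=X^*(E)$ almost surely. In particular, $X$ is distributed as $X^*$.*
2. *If $\mathcal D_{\mathrm{do}(I,\xi)}$ does not converge, then $\mathcal M(\mathcal D)_{\mathrm{do}(I,\xi)}$ has no solution.*
3. *The map $\mathcal M$ commutes with the intervention:*

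$$\begin{array}{ccc}
\mathcal D&\longmapsto&\mathcal M(\mathcal D)\\
\big\downarrow&&\big\downarrow\\
\mathcal D_{\mathrm{do}(I,\xi)}&\longmapsto&\mathcal M(\mathcal D_{\mathrm{do}(I,\xi)})=\mathcal M(\mathcal D)_{\mathrm{do}(I,\xi)}.
\end{array}$$

*Proof.* **Step 1: the diagram.** Apply $\mathrm{do}(I,\xi)$ to $\mathcal M(\mathcal D)$. In (3), this keeps the constraints with $i\notin I$, discards the others, and adds $x_i=\xi_i$ for $i\in I$. In (4), the activation set becomes $\{J:(F\cup I)\cup J=K\}$, which is nonempty exactly when $K\supseteq F\cup I$. For these $K$, the systems $\mathcal D$ and $\mathcal D_{\mathrm{do}(I,\xi)}$ have the same $h_{K,\zeta}$, by (2). The result is therefore the list (3)–(4) for $\mathcal D_{\mathrm{do}(I,\xi)}$, which proves part 3.

**Step 2: the solutions.** By part 3 we may replace $\mathcal D$ by $\mathcal D_{\mathrm{do}(I,\xi)}$ and assume $I=\emptyset$. The active equations are $x_F=c$ and $h_{F,\zeta}=0$ for $\zeta\in\mathbb R^F$. Given $x_F=c$, those with $\zeta\ne c$ hold automatically. By (2), a pair $(X,E)$ with $E\sim\mathbb P_{\mathcal E}$ is thus a solution if and only if

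$$X_F=c\quad\text{and}\quad (X,E)\in\Gamma(\mathcal D)\qquad\text{almost surely.}$$

If $\mathcal D$ does not converge, this is impossible. If it converges, the second condition says $X=X^*(E)$. This implies the first, because fixed variables equal $c$ at all times. In particular $(X^*(E),E)$ is a solution. ∎

Step 2 reduces the active equations to finitely many. So it makes no difference whether Definition 1 uses one null set for all constraints or, as in [2], a separate null set for each.

**Example 1.** Let $\dot X_1=-X_1$ and $\dot X_2=X_1$, with initial values $e=(e_1,e_2)$. Under $\mathrm{do}(\{1\},\zeta)$ we have $X_2(t)=e_2+\zeta t$, which converges only for $\zeta=0$. The nontrivial constraints of $\mathcal M(\mathcal D)$ are:

| Constraint | Activation set |
|---|---|
| $x=(0,\ e_1+e_2)$ | $\{\emptyset\}$ |
| $x_1=0\Rightarrow x_2=e_2$ | $\{\{1\}\}$ |
| $x_1\neq\zeta$, for each $\zeta\ne0$ | $\{\{1\}\}$ |
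| $x_2=\zeta\Rightarrow x_1=0$, for each $\zeta$ | $\{\{2\}\}$ |

The intervention $\mathrm{do}(\{1\},\xi)$ discards the first and last rows, gives the middle rows the activation set $\{\emptyset,\{1\}\}$, and adds $x_1=\xi$. For $\xi=0$ the solution is $X=(0,E_2)$. For $\xi\ne0$ there is none.

### 2.2 RELATION TO THE EARLIER PROOFS

The proof in [2] uses a function with two branches. It equals $X^*-x$ where the trajectory converges and a nonzero constant elsewhere. Its measurability rests on three facts:

- the trajectory is jointly measurable in $(\xi,e)$;
- the set of pairs $(\xi,e)$ at which it converges is measurable;
- the limit is jointly measurable on that set.

The proof in [1] needs a jointly measurable limit as well, together with measurability of the set of values $\xi$ that give almost sure convergence. It also invokes a lemma on the order of interventions.

The proof of Theorem 1 uses none of these facts. Each constraint involves a single system, whose equilibrium is a random variable by definition. The only properties of the dynamics that enter are (2) and the constancy of fixed variables.

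The activation sets also differ. In [1, 2] they are all singletons $\{K\}$. An intervention on $I\neq\emptyset$ turns $\{I\}$ into the full power set of $I$, which is not a singleton. If those constructions are applied as written to the intervened system, the diagram can therefore commute only up to equivalence of models. With the sets in (4) it commutes exactly.

## 3 FINITELY MANY CONSTRAINTS

The theorems in [1, 2] do not restrict the number of constraints, so their proof is complete. The models built there happen to be finite, however, and in this section we show that our argument can preserve that feature. We keep their idea of evaluating the system at the intervention value $x_K$, but replace the two branches by one scalar formula.

This is the only place where we cite a result on differential equations, namely continuous dependence [5, Chapter V, Theorem 2.1]. It states that if $\varphi$ is continuous and each problem $\dot y=\varphi(y,z)$, $y(0)=y_0$ has a unique maximal solution, then this solution is a continuous function of $(t,y_0,z)$, defined on an open set.

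**Proposition 1.** *Suppose in addition that $f$ is continuous, and that each intervened differential equation has a unique maximal solution for every initial value and every $e$. (This holds for locally Lipschitz $f$, as assumed in [2].) Then the conclusions of Theorem 1 hold for a model with at most $2^n$ constraints.*

*Proof.* Let $X^{K,\zeta}(t,e)$ be the trajectory of $\mathcal D_{\mathrm{do}(K,\zeta)}$. In (4), replace the family $(h_{K,\zeta})_\zeta$ by the single function

$$g_K(x,e)=\limsup_{t\to\infty}\ \min\big\{1,\ \|X^{K,x_K}(t,e)-x\|\big\},$$

where the minimum is read as $1$ if the trajectory is undefined at time $t$. For fixed $t$, the minimum is measurable in $(x,e)$ by continuous dependence. As a function of $t$ it is continuous or eventually $1$, so the upper limit may be taken over rational $t$. Hence $g_K$ is measurable. The model has at most $|F|+2^{n-|F|}\le 2^n$ constraints.

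Step 1 applies unchanged, so we may again take $I=\emptyset$. The active equations $x_F=c$ and $g_F=0$ now define the measurable set

$$R=\{(x,e):X(t,e)\to x\}.$$

If $\mathcal D$ converges to $X^*$ and $E\sim\mathbb P_{\mathcal E}$, then $(X,E)\in R$ almost surely if and only if $X=X^*(E)$ almost surely. This proves part 1.

For part 2, let $L(e)$ be the coordinatewise upper limit of $X(k,e)$ over integers $k\to\infty$, with undefined or infinite values replaced by $0$. This function is measurable. Any solution $(X,E)$ has $X=L(E)$ almost surely, so $(L(e),e)\in R$ for almost every $e$. Thus, if a solution exists, $\mathcal D$ converges to $L$. ∎

## 4 CONCLUSION

We proved the representation theorem of Blom and Mooij in two steps: an identity between two lists of constraints, and an inspection of the constraints that are active without intervention. Measurability in the intervention value, on which the earlier proofs rest, is not needed for the theorem itself. It enters only when the constraints are merged into finitely many. Like the general constructions in [1, 2], ours proves that a representation exists and does not compute equilibria or yield a parsimonious model.
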